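# Exact Recovery of Sparse Binary Vectors from Generalized Linear Measurements at Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive generalized linear measurements are needed to identify a $k$-sparse vector in $\{0,1\}^n$. Mazumdar and Sangwan (2025) gave an efficient algorithm that uses $O(L^{-2}\log n)$ measurements, where $L$ is a normalized mean slope of the link function. We replace this by a sharp bound.

For an arbitrary output channel, let $\mathsf C$ be its capacity over *shifted compound Poisson* inputs. For $k\to\infty$, $k=o(n)$ and any $R<\mathsf C$, we construct a power-constrained sensing matrix with $k\log(n/k)/R$ rows, and a decoder that recovers the signal exactly in time $k\,\mathrm{polylog}\,n$. Under a mild regularity condition, no matrix and no decoder achieves a rate above $\mathsf C$, although $\mathsf C$ can be strictly smaller than the Shannon capacity.

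For noisy one-bit compressed sensing and logistic regression, the scheme meets the counting bound $k\log_2(n/k)$ within a factor $1+\epsilon$. For noisy linear measurements with $\sigma^2=o(k)$, it uses an arbitrarily small fraction of $(k+\sigma^2)\log n$ measurements. In that regime, this answers a question of Mazumdar and Sangwan.

## 1 Introduction

Many problems in statistics and signal processing ask for a sparse vector that is seen only through noisy nonlinear functions of linear forms. We study the binary version posed by Mazumdar and Sangwan [MS25]. An unknown $\mathbf x\in\{0,1\}^n$ has exactly $k$ ones. Given a sensing matrix $\mathbf A\in\mathbb R^{m\times n}$ with rows $\mathbf A_i$, we observe conditionally independent outputs
$$y_i\sim W(\,\cdot\mid \mathbf A_i^T\mathbf x/\sigma),\qquad i=1,\dots,m.\tag{1}$$
Here $W$ is a fixed, known channel (Markov kernel) from $\mathbb R$ to a measurable space $\mathcal Y$. The noise scale $\sigma>0$ may depend on $n$. The task is to choose a random $\mathbf A$ satisfying the power constraint
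$$\mathbb E[(\mathbf A_i^T\mathbf x)^2]\le k\quad\text{for all } i \text{ and } \mathbf x,\tag{2}$$
together with a decoder $\phi$ such that
$$\max_{\mathbf x}\mathbb P(\phi(\mathbf A,\mathbf y)\ne\mathbf x)\to0.\tag{3}$$

Model (1) contains the three examples of [MS25]. Let $z_i\sim\mathcal N(0,\sigma^2)$. Sparse linear regression is $y_i=\mathbf A_i^T\mathbf x+z_i$, up to rescaling the output. Noisy one-bit compressed sensing is $y_i=\mathrm{sign}(\mathbf A_i^T\mathbf x+z_i)$. Logistic regression has $\mathbb P(y_i=1\mid \mathbf A)=(1+e^{-\beta\mathbf A_i^T\mathbf x})^{-1}$, so that $\sigma=1/\beta$.

The main theorem of [MS25] concerns subgaussian outputs with $\mathbb E[y_i\mid\mathbf A_i]=g(\mathbf A_i^T\mathbf x)$ and an i.i.d. Gaussian matrix. If $\mathbb E g'(\mathbf A_i^T\mathbf x)\ge L\|y_i\|_{\psi_2}$, then selecting the $k$ columns most correlated with $\mathbf y$ succeeds with $O(\log n/\min\{L,L^2\})$ measurements. In the three examples this is $O((k+\sigma^2)\log n)$, and decoding takes time $O((k+\sigma^2)n\log n)$.

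That result leaves the leading constant open. At bounded noise, it exceeds the accompanying lower bounds by an unbounded factor when $k=n^{1-o(1)}$. It also gives nothing for even links, where $L=0$.

We show that a different quantity governs the problem. Call $U$ *shifted compound Poisson* if $U=u_*+\xi_1+\dots+\xi_J$, where $u_*\in\mathbb R$, $J$ is Poisson, and the $\xi_j$ are i.i.d. and independent of $J$. Define
$$\mathsf C(W)=\sup\{I(U;Y):\ U\text{ shifted compound Poisson},\ Y\sim W(\cdot\mid U)\}\in[0,\infty].\tag{4}$$
This is positive unless $W(\cdot\mid u)$ is the same for all $u$.

**Our contributions.** Throughout, $k\to\infty$ and $k=o(n)$.

- For every channel and every $R<\mathsf C(W)$, we recover $\mathbf x$ exactly from $k\log(n/k)/R$ measurements in time $k\,\mathrm{polylog}\,n$. The noise scale may be as large as $\sqrt k/\log^2k$. A slower version handles every $\sigma$ with an additive term (Theorem 1).
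- For a broad class of channels, including all binary-output models with piecewise monotone links, no sensing matrix does better (Theorem 4). This determines the sample complexity with its constant.
- For one-bit compressed sensing and logistic regression, we attain the counting bound (Corollary 2). For linear regression with $\sigma^2=o(k)$, we go below $(k+\sigma^2)\log n$ efficiently, as asked in [MS25, Section 4] (Corollary 3).

Our scheme uses the freedom to design $\mathbf A$, which is part of the problem statement, and it uses knowledge of $W$. The algorithm of [MS25] needs neither. We claim no improvement for i.i.d. Gaussian matrices.

### 1.1 Discussion of results and related works

**Why compound Poisson inputs appear.** Fano's inequality bounds $m$ below by roughly $k\log(n/k)$ divided by the information in one output [MS25, Theorem 5]. A designer cannot give the channel an arbitrary input law. For a uniformly random signal, $\mathbf A_i^T\mathbf x$ is a sum of $k$ entries sampled from a row. We show that such a sum is close to a shifted compound Poisson variable, uniformly over all rows. This is a sampling-without-replacement form of Kolmogorov's uniform limit theorem [Kol56]. Our proof combines a coupling in the style of Hájek [Háj60] with an inequality of Le Cam [LeC65].

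**Binary sparse linear regression.** For Gaussian matrices, Reeves, Xu and Zadik [RXZ19] located the threshold for approximate recovery at $2k\log(n/k)/\log(1+k/\sigma^2)$ in a sparse regime. Gamarnik and Zadik [GZ17] conjectured that efficient algorithms need order $(k+\sigma^2)\log n$ Gaussian measurements. Our results do not bear on that conjecture. With a designed matrix and noiseless sums, Hahn-Klimroth and Müller [HM22] decode efficiently from $O(k)$ measurements when $k=n^\theta$.

**One-bit and other nonlinear measurements.** Information-theoretic bounds for general channels, with i.i.d. designs and exhaustive decoders, appear in [AAS17, SC17]. Among efficient methods, [MS25] sharpens the analysis of the linear estimator of [PVY17]. Matsumoto and Mazumdar [MM25] analyze iterative hard thresholding for binary outputs. At the accuracy $k^{-1/2}$ needed for exact recovery, their bound is of order at least $k^{3/2}$. Takeuchi [Tak24] obtains vanishing relative squared error by message passing with order $k\log(n/k)$ Gaussian measurements, with a constant determined by state evolution.

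The closest results with sharp constants come from two other areas. Spatial coupling gives optimal efficient schemes for group testing [CGHL21], and matches the threshold of the constant-column design in threshold group testing [CHK+26]. These works treat particular channels and $0/1$ matrices. Spatially coupled superposition codes have been analyzed for general memoryless channels [BDM19, LXH24]. There the signal has one nonzero entry per section, and the encoder may apply a nonlinear map before the channel. Model (1) allows no such map, and Remark 1 shows that this changes the capacity.

**Algorithmic ideas.** Several ingredients are borrowed.

- Successive decoding with unequal powers is from Joseph and Barron's work on the Gaussian channel [JB14].
- Scoring coordinates individually by a likelihood ratio is the separate decoding of group testing [SC18].
- Searching a tree of coordinates for speed follows [CN20, PS20].
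- A cleanup phase after approximate recovery is used in [CGHL21], and geometrically cheaper correction rounds in [GLPS12].

We add a Poisson intensity allocation that makes successive decoding lossless for any channel, and a cleanup test of negligible cost for any nonconstant channel.

**Notation.** Logarithms are natural unless a base is shown, and $\mathbb N$ includes $0$. We write $\mathcal S$ for the support of $\mathbf x$, $\ell=\log(n/k)$ and $P=k/\sigma^2$. For vectors, $|\cdot|$ is the $\ell_1$ norm and $\mathbf e_a$ is a standard basis vector. A $\mathrm{Poi}(\rho)$ vector has independent Poisson coordinates with means $\rho_a$. We describe the entries of $\mathbf A/\sigma$, for which the power budget is $P$.

**Organization.** Section 2 gives the scheme and the results, and Section 3 proves the two theorems. Section 4 lists open problems. Appendix A contains the remaining proofs, and Appendix B compares our bound with that of [MS25].

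## 2 Main results

### 2.1 Algorithm

The matrix is a stack of blocks. All blocks are drawn before any output is seen, each with fresh randomness.

**The forest.** Take $k$ complete $Q$-ary trees of depth $T=\lceil\ell/\log Q\rceil$, where $Q$ will be polynomial in $\ell$. Place the $n$ coordinates at the leaves by a uniformly random injection. For a node $v$, let $z_v$ be the number of elements of $\mathcal S$ below $v$. By giving all coordinates below a node the same coefficient, we can measure the vector $\mathbf z=(z_v)_{v\in\mathcal V}$, where $\mathcal V$ is any one level. Always $|\mathbf z|=k$.

A *search* starts by accepting the $k$ roots. At each level $1,\dots,T$, it applies an acceptance rule to the children of the nodes just accepted, using a new block of rows. It returns the coordinates at the accepted leaves. If some level accepts more than $2k$ nodes, it returns the empty set. We use two acceptance rules.

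The first rule depends on a rate $R_1<\mathsf C(W)$ and on the following constants, chosen in Section 3:

- a randomized finite quantizer for the outputs;
- a shift $u_*$, jumps $\mathbf d\in\mathbb R^p$ and rates $\rho\in(0,\infty)^p$;
- a positive probability vector $(\pi_1,\dots,\pi_B)$ and a margin $\eta>0$;
- finite tables $\mathbf w_1,\dots,\mathbf w_B$ with values in $\mathbb R^p$.

Give label $b$ to $\pi_bk+O(1)$ of the roots. Each node $v$ inherits the label $b(v)$ of its root. Put $\tau_b=1/(B\pi_bk)$.

> **Algorithm 1: Successive scoring**
>
> **Rows:** $m_1=\lceil k\log Q/R_1\rceil$ rows with entries $u_*/k+\mathbf d^T\mathbf N_{iv}$, where the $\mathbf N_{iv}\sim\mathrm{Poi}(\tau_{b(v)}\rho)$ are independent.
>
> **Input:** the quantized outputs $y_i$ and a candidate set $\mathcal C\subseteq\mathcal V$.
>
> Start with $\mathcal A=\emptyset$. For $b=1,\dots,B$:
> 1. Set $\hat\nu_i=\sum_{v\in\mathcal A}\mathbf N_{iv}$ for every row $i$.
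> 2. For each $v\in\mathcal C$ with label $b$, compute $l_v=\sum_i\langle\mathbf N_{iv},\mathbf w_b(y_i,\hat\nu_i)\rangle$.
> 3. Add to $\mathcal A$ those $v$ with $l_v>(1+\eta)\log Q$.
>
> **Return** $\mathcal A$.

For the second rule, fix $u_0,u_1\in\mathbb R$ and an event $F\subseteq\mathcal Y$ with $\Delta:=W(F\mid u_1)-W(F\mid u_0)>0$. Put $\kappa=(1-e^{-\Delta^2/8})/40$.

> **Algorithm 2: Local test with parameters $\lambda\in[1,k]$ and $\theta\in(0,1/e]$**
>
> **Rows:** $\lceil k\log(1/\theta)/(\kappa\sqrt\lambda)\rceil$ rows with entries $u_0/k+(u_1-u_0)Z_{iv}$. The $Z_{iv}$ are independent. They equal $+1$ and $-1$ with probability $\lambda/(4k)$ each, and are $0$ otherwise.
>
> **Input:** the outputs, a candidate set, and an estimate $\hat{\mathbf z}\in\mathbb N^{\mathcal V}$.
>
> Call row $i$ *useful for $v$* if $Z_{iv}=1$ and $\sum_{v'\ne v}Z_{iv'}\hat z_{v'}=0$.
>
> **Return** the candidates for which the fraction of useful rows with $y_i\in F$ exceeds $W(F\mid u_0)+\Delta/2$. Candidates with no useful row are rejected.

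The full decoder has a fast and a slow version. The parameters $r_0,r_1,\lambda_r,\theta_r$ are set in Section 3.

> **Algorithm 3: Decoder**
>
> **Phase 1.** Let $\hat{\mathcal S}$ be the result of a search that uses Algorithm 1.
>
> **Phase 2.** For $r=r_0,\dots,r_1$:
> 1. Form a list $\mathcal L$. In the slow version, $\mathcal L=[n]$. In the fast version, $\mathcal L$ is the union of $\hat{\mathcal S}$ and the result of a search with a new injection. This search uses Algorithm 2 with parameters $(\lambda_r,Q^{-2})$, where $\hat z_v$ counts the elements of $\hat{\mathcal S}$ below $v$.
> 2. Run Algorithm 2 on $\mathcal L$ with parameters $(\lambda_r,\theta_r)$, taking $\mathcal V=[n]$ and $\hat{\mathbf z}=\mathbf 1_{\hat{\mathcal S}}$. Replace $\hat{\mathcal S}$ by the result. Declare failure if $|\hat{\mathcal S}|>2k$.
>
> **Return** $\mathbf 1_{\hat{\mathcal S}}$.

Running time means the expected number of arithmetic operations and output quantizations. As usual for sublinear-time decoding, the decoder has random access to the stored design. This consists of the injections, their inverses, and the nonzero $\mathbf N_{iv}$ or $Z_{iv}$ of each node.

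**Theorem 1 (Sample complexity of Algorithm 3 for GLMs).** *Let $W$ be any channel and let $0<R<\mathsf C(W)$. There is a constant $K=K(W,R)$ such that, whenever $k\to\infty$ and $k=o(n)$, conditions (2) and (3) can be met as follows for large $n$.*

*(a) If $\sigma\le\sqrt k/\log^2k$, the fast version runs in time $O(k\log^Kn)$ and uses*
$$m\le\frac{k\log(n/k)}{R}.$$

*(b) For every $\sigma$, the slow version runs in time $O(n\log^2n)$ and uses*
$$m\le\frac{k\log(n/k)}{R}+K(\sigma\sqrt k+\sigma^2)\log n.$$

No moment, smoothness or monotonicity assumption is made on $W$. The next two corollaries are proved in Appendix A.1.

**Corollary 2 (One-bit compressed sensing and logistic regression).** *Fix $\epsilon>0$. In both models, $(1+\epsilon)k\log_2(n/k)$ measurements suffice whenever $\sigma\log n=o(\sqrt k\log(n/k))$. Decoding takes time $O(n\log^2n)$, or $k\,\mathrm{polylog}\,n$ if $\sigma\le\sqrt k/\log^2k$. The latter conclusion also holds for noiseless signs.*

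For $k\le n^{1-\Omega(1)}$, the first noise condition is simply $\sigma^2=o(k)$.

**Corollary 3 (Sparse linear regression).** *Fix $\epsilon>0$. If $\sigma^2=o(k)$, then $\epsilon(k+\sigma^2)\log n$ measurements suffice, with decoding time $O(n\log^2n)$. If $\sigma\le\sqrt k/\log^2k$, then $\epsilon k\log(n/k)$ measurements suffice, with decoding time $k\,\mathrm{polylog}\,n$.*

### 2.2 Lower bounds on sample complexity

Call $W$ *regular* if it has densities $q_u=dW(\cdot\mid u)/d\mu$ with respect to a probability measure $\mu$ such that

1. $\sup_u\|q_u\|_{L^2(\mu)}<\infty$, and
2. $u\mapsto q_u$ has one-sided limits in $L^1(\mu)$ at every point of $[-\infty,\infty]$.

For a finite output alphabet, this only asks that each $W(y\mid\cdot)$ have one-sided limits. It therefore covers quantizers and binary outputs whose link has finitely many monotone pieces. It also covers $y=g(u)+\mathcal N(0,1)$ for bounded $g$ with finitely many monotone pieces.

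**Theorem 4 (Lower bound for GLMs).** *Let $W$ be regular and nonconstant, and let $k\to\infty$ and $k=o(n)$. Let $\mathbf x$ be uniform, let $\sigma$ be arbitrary, and let $\mathbf A$ be any random matrix independent of $\mathbf x$, with or without a power constraint. If some decoder errs with probability at most $\delta$, then*
$$m\ge(1-\delta-o(1))\frac{k\log(n/k)}{\mathsf C(W)}.$$

Letting $R$ increase slowly to $\mathsf C(W)$ in Theorem 1(a) gives the following.

**Corollary 5 (Exact sample complexity).** *For regular nonconstant $W$ and $\sigma\le\sqrt k/\log^2k$, the optimal number of measurements under (2) and (3) is $(1+o(1))k\log(n/k)/\mathsf C(W)$.*

**Remark 1.** The Shannon capacity is not attainable in general. Take $y\in\{-1,1\}$ with conditional mean $g(u)=ue^{(1-u^2)/2}$. This channel is regular, and its Shannon capacity is $\log2$ because $g(\pm1)=\pm1$.

Outside any neighborhood of $\{-1,1\}$, $|g|$ is bounded away from $1$. So any inputs with $I(U;Y)\to\log2$ converge weakly to the uniform law on $\{-1,1\}$. That law is not infinitely divisible, since its characteristic function has zeros. Weak limits of shifted compound Poisson laws are infinitely divisible. Hence $\mathsf C(W)<\log2$.

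## 3 Proofs

Fix $R<R_1<\mathsf C(W)$. Implied constants in the proof of Theorem 1 depend only on $W$, $R$ and $R_1$. The first lemma supplies the constants of Algorithm 1 and is proved in Appendix A.2.

**Lemma 6.** *There are a randomized finite quantizer, parameters $u_*,\mathbf d,\rho,B$, and finitely supported tables $\mathbf w_b(y,\nu)=(w_{b,a}(y,\nu))_{a\le p}$ with the following properties. Let $V(\cdot\mid\nu)$ be the law of the quantized output on input $u_*+\mathbf d^T\nu$. Let $(\Pi_s)_{0\le s\le1}$ be a Poisson process in $\mathbb N^p$ with rates $\rho$, and let $s_b=(b-1)/B$. Then, for all $a$ and $b$,*
$$\mathbb E\sum_yV(y\mid\Pi_1)\,e^{w_{b,a}(y,\Pi_{s_b})}=1,\tag{5}$$
$$G_b:=\sum_a\rho_a\,\mathbb E\sum_yV(y\mid\Pi_1+\mathbf e_a)\,w_{b,a}(y,\Pi_{s_b})>0,\tag{6}$$
*and $\bar G:=B^{-1}\sum_bG_b>R_1$.*

Set $\pi_b=G_b/(B\bar G)$, define $\eta$ by $\bar G=(1+4\eta)R_1$, and let $\omega=\max|w_{b,a}|$. These choices give every label the same target score:
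$$m_1\tau_bG_b=m_1\bar G/k\ge(1+4\eta)\log Q,\qquad m_1\tau_b=O(\log Q).\tag{7}$$

The next lemma tolerates a small constant fraction of the signal that has been lost or has collided. The new errors it allows do not grow with that fraction. This is what permits an unbounded number of levels.

**Lemma 7.** *There are constants $\gamma,c\in(0,1]$ such that the following holds for all large $k$ and $Q$. Let $\mathbf z\in\mathbb N^{\mathcal V}$ have $|\mathbf z|=k$, and let $|\mathcal C|\le2kQ$. Let $\mathcal S_0\subseteq\{v\in\mathcal C:z_v=1\}$ contain between $(\pi_b-\gamma)k$ and $(\pi_b+\gamma)k$ nodes of each label $b$. With probability at least $1-Q^{-c}$, the output of Algorithm 1 satisfies*
$$|\mathcal S_0\setminus\mathcal A|+|\mathcal A\setminus\operatorname{supp}\mathbf z|\le kQ^{-c}.$$

*Proof.* Call a nonnegative random variable *negligible* if, for some constant $c'>0$ and all large $Q$, it exceeds $Q^{-c'}$ with probability at most $Q^{-c'}$. By Markov's inequality, a variable whose mean is polynomially small in $Q$ is negligible. Negligibility is preserved by adding a bounded number of terms, by taking square roots, and by multiplying by a nonnegative variable of bounded mean.

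*Ideal scores.* Call row $i$ *dirty* if $\mathbf N_{iv}\ne0$ for some $v\in\operatorname{supp}\mathbf z\setminus\mathcal S_0$, and *clean* otherwise. There are at most $B\gamma k$ such nodes. So a row is dirty with probability $O(\gamma)$, independently of its entries on $\mathcal S_0$.

Let $\nu_i=\sum_{v\in\mathcal S_0}\mathbf N_{iv}$, and let $\nu_i^b$ be the part of this sum with labels below $b$. On a clean row, $y_i\sim V(\cdot\mid\nu_i)$. The vectors $\nu_i^b$ and $\nu_i-\nu_i^b$ are independent and Poisson. Since $k\pi_b\tau_b=1/B$, their means are $(s_b+O(\gamma))\rho$ and $(1-s_b+O(\gamma))\rho$. Therefore $(\nu_i^b,\nu_i)$ is within $O(\gamma)$ of $(\Pi_{s_b},\Pi_1)$ in total variation.

Fix $b$, and let $v\in\mathcal S_0$ have label $b$. On clean rows define
$$X_{iv}=\langle\mathbf N_{iv},\mathbf w_b(y_i,\nu_i^b)\rangle,\qquad \Gamma_i=\sum_a\rho_a\big(e^{w_{b,a}(y_i,\nu_i^b)}-1\big).$$
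On dirty rows define $X_{iv}=-\omega|\mathbf N_{iv}|$ and $\Gamma_i=|\rho|e^\omega$. Both sequences are i.i.d. in $i$.

A Poisson variable $N$ satisfies $\mathbb E[N\psi(N)]=\mathbb E[N]\,\mathbb E\psi(N+1)$. Apply this to each coordinate of $\mathbf N_{iv}$, which contributes to $\nu_i$ but not to $\nu_i^b$. By (6), $\mathbb EX_{iv}=\tau_b(G_b+O(\gamma))$. By (5), $\mathbb E\Gamma_i=O(\gamma)$. Using (7), fix $\gamma$ so small that
$$\mathbb E\sum_iX_{iv}\ge(1+3\eta)\log Q,\qquad \tau_b\,\mathbb E\sum_i\Gamma_i\le\tfrac\eta8\log Q.$$

We have $|X_{iv}|\le\omega|\mathbf N_{iv}|$, and $|\mathbf N_{iv}|$ is Poisson with mean $O(1/k)$. Thus, for $0\le\alpha\le1$,
$$\mathbb Ee^{-\alpha X_{iv}}\le1-\alpha\mathbb EX_{iv}+\alpha^2\mathbb E[X_{iv}^2e^{|X_{iv}|}]\le\exp\big(-\alpha\mathbb EX_{iv}+O(\alpha^2/k)\big).$$
Taking $\alpha$ to be a small constant gives the first bound below. Hoeffding's inequality for the bounded variables $\Gamma_i$ gives the second:
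$$\mathbb P\Big(\sum_iX_{iv}\le(1+2\eta)\log Q\Big)\le Q^{-\Omega(1)},\qquad \mathbb P\Big(\tau_b\sum_i\Gamma_i>\tfrac\eta4\log Q\Big)\le Q^{-\Omega(1)}.\tag{8}$$

*Effect of earlier errors.* Let $\mathcal E_b$ consist of the nodes with label at most $b$ in $(\mathcal S_0\setminus\mathcal A)\cup(\mathcal A\setminus\operatorname{supp}\mathbf z)$. We show by induction that $|\mathcal E_b|/k$ is negligible. The set $\mathcal E_0$ is empty.

Assume the claim for $b-1$. Let $\mathcal B$ be the set of rows $i$ with $\mathbf N_{iv}\neq0$ for some $v\in\mathcal E_{b-1}$. At stage $b$, every clean row outside $\mathcal B$ has $\hat\nu_i=\nu_i^b$.

The degree $\deg v=\sum_i|\mathbf N_{iv}|$ is Poisson with mean at most $K_0\log Q$, for a constant $K_0$. With $K_1=7K_0+2$,
$$\mathbb E[\deg v\cdot\mathbf 1\{\deg v>K_1\log Q\}]\le Q^{-K_1}\mathbb Ee^{2\deg v}\le Q^{-2}.$$
Moreover,
$$|\mathcal B|\le K_1|\mathcal E_{b-1}|\log Q+\sum_{v\in\mathcal C}\deg v\cdot\mathbf 1\{\deg v>K_1\log Q\}.$$
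The last sum has mean at most $2k/Q$. Hence $|\mathcal B|/m_1$ is negligible.

*Missed nodes.* For $v\in\mathcal S_0$ with label $b$,
$$l_v\ge\sum_iX_{iv}-2\omega\sum_{i\in\mathcal B}|\mathbf N_{iv}|.$$
By Cauchy–Schwarz, the number of such $v$ for which the subtracted term is at least $\eta\log Q$ is at most
$$\frac{2\omega}{\eta\log Q}\sum_{i\in\mathcal B}|\nu_i|\le O(k)\Big(\frac{|\mathcal B|}{m_1}\cdot\frac1{m_1}\sum_i|\nu_i|^2\Big)^{1/2}.$$
Since $\mathbb E|\nu_i|^2=O(1)$, this is $k$ times a negligible variable. Together with (8), the same holds for the number of missed nodes with label $b$.

*False acceptances.* Condition on the outputs, on the columns in $\operatorname{supp}\mathbf z$, and on all columns with labels below $b$. This fixes $\mathcal B$ and every $\hat\nu_i$ and $\Gamma_i$. The column of a node $v$ with label $b$ and $z_v=0$ is independent of this information. So the conditional expectation of $e^{l_v}$ is
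$$\exp\Big(\tau_b\sum_{i,a}\rho_a\big(e^{w_{b,a}(y_i,\hat\nu_i)}-1\big)\Big)\le\exp\Big(\tau_b\sum_i\Gamma_i+\tau_b|\rho|e^\omega|\mathcal B|\Big).$$
By (8) and the bound on $|\mathcal B|$, this is at most $Q^{\eta/2}$ except with probability $Q^{-\Omega(1)}$. In that case, the conditional mean number of false acceptances is at most
$$2kQ\cdot Q^{\eta/2}\cdot Q^{-1-\eta}=2kQ^{-\eta/2}.$$
This completes the induction. Since $B$ is a constant, the lemma follows. ∎

**Lemma 8.** *Let $\mathbf z,\hat{\mathbf z}\in\mathbb N^{\mathcal V}$ satisfy $|\mathbf z|=k$ and $\|\hat{\mathbf z}\|_2^2\le4k$. Suppose they differ at no more than $\Delta k/(2\lambda)$ nodes. For each candidate $v$ with $z_v\in\{0,1\}$, with probability at least $1-\theta$, Algorithm 2 accepts $v$ if and only if $z_v=1$.*

*Proof.* For $\mathcal U\subseteq\mathcal V$, let $p(\mathcal U)$ be the probability that $\sum_{v'\in\mathcal U}Z_{iv'}\hat z_{v'}=0$. The characteristic function of this integer-valued sum is
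$$\prod_{v'\in\mathcal U}\Big(1-\frac{\lambda}{2k}\big(1-\cos(t\hat z_{v'})\big)\Big),$$
and every factor lies in $[0,1]$. By Fourier inversion, $0$ is a most likely value of the sum, and $p(\mathcal U)$ does not increase as $\mathcal U$ grows.

The sum has mean zero and variance at most $2\lambda$. With probability at least $1/2$, it is one of the at most $5\sqrt\lambda$ integers in $(-2\sqrt\lambda,2\sqrt\lambda)$. Thus $p(\mathcal U)\ge1/(10\sqrt\lambda)$, and a row is useful for $v$ with probability at least $\sqrt\lambda/(40k)$.

Let $\mathcal D=\{v'\ne v:z_{v'}\ne\hat z_{v'}\}$. Given that row $i$ is useful, the probability that $Z_{iv'}=0$ for all $v'\in\mathcal D$ is
$$\Big(1-\frac\lambda{2k}\Big)^{|\mathcal D|}\,\frac{p(\mathcal V\setminus(\mathcal D\cup\{v\}))}{p(\mathcal V\setminus\{v\})}\ge1-\frac\Delta4.$$
On that event the channel input is exactly $u_{z_v}$. Hence a useful row has $y_i\in F$ with probability within $\Delta/4$ of $W(F\mid u_{z_v})$.

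Given $J$ useful rows, Hoeffding's inequality bounds the error probability by $e^{-J\Delta^2/8}$. If there are $m'$ rows in all, averaging over the binomial variable $J$ gives at most $\exp(-\kappa m'\sqrt\lambda/k)\le\theta$. ∎

**Proof of Theorem 1.** Fix $\mathbf x$. None of the bounds below depends on it. Take $Q=\lceil\ell^{2/c}\rceil$, with $c$ from Lemma 7. For large $n$,
$$T\le\ell,\qquad TQ^{-c}\le1/\ell,\qquad T\log Q=(1+o(1))\ell.$$
Two given coordinates share a level-1 ancestor with probability at most $1/(kQ)$. Call an element of $\mathcal S$ *isolated* if no other element of $\mathcal S$ shares its level-1 ancestor. Each element is isolated with probability at least $1-1/Q$.

*Phase 1.* The number of elements of $\mathcal S$ with label $b$ is hypergeometric, with mean $\pi_bk+O(1)$ and variance at most $k$. So, with probability $1-o(1)$, at most $k/\sqrt Q$ elements are not isolated, and the number of isolated elements of each label $b$ is within $\gamma k/2$ of $\pi_bk$. Fix such an injection.

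At each level, condition on the earlier levels. Apply Lemma 7, taking $\mathcal S_0$ to be the candidates that are ancestors of isolated elements. If its conclusion held at all earlier levels, then each of them accepted at most $2k$ nodes, and at most $TkQ^{-c}\le k/\ell\le\gamma k/2$ isolated elements have been lost. Its hypotheses therefore hold again.

A union bound over the levels shows that, with probability $1-o(1)$,
$$|\hat{\mathcal S}\triangle\mathcal S|\le k/\sqrt Q+TkQ^{-c}\le2k/\ell.\tag{9}$$
This phase uses $Tm_1=(1+o(1))k\ell/R_1$ rows.

*One round of Phase 2.* Let $D_r=|\hat{\mathcal S}\triangle\mathcal S|$ at the start of round $r$. Condition on the past, and suppose $D_r\le\Delta k/(2\lambda_r)$. In the fast version, a given $j\in\mathcal S\setminus\hat{\mathcal S}$ enters $\mathcal L$ unless one of four events occurs.

1. The element $j$ is not isolated. This has probability at most $1/Q$.
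2. At level 1, $\|\hat{\mathbf z}\|_2^2>4k$. This squared norm is $|\hat{\mathcal S}|\le2k$ plus the number of ordered colliding pairs, whose mean is at most $4k/Q$. So the probability is at most $2/Q$. The norm does not increase at deeper levels, so outside this event Lemma 8 applies at every level.
3. Neither of the above occurs, but an ancestor of $j$ is rejected. This has probability at most $T/Q^2$.
4. The second event does not occur, but some level accepts more than $2k$ nodes. More than $k$ of these must have $z_v=0$, while the expected number of such acceptances per level is at most $2k/Q$. This has probability at most $2T/Q$.

The total is at most $6T/Q\le1/32$ for large $n$. Applying Lemma 8 to step 2 of the round gives, in either version,
$$\mathbb E[D_{r+1}\mid\text{past}]\le D_r/32+n\theta_r.\tag{10}$$
The round uses $O\big(k(\ell+\log(1/\theta_r))/\sqrt{\lambda_r}\big)$ rows.

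*Iterating.* Let $r_0$ be a large constant. For a cap $\Lambda\in[1,k]$ chosen below, put
$$\lambda_r=\min\{4^r,\Lambda\},\qquad\theta_r=16^{-r}(k/n)^2.$$
Let $\mathcal G_r$ be the event that (9) holds and that $D_{r'}\le\Delta k4^{-r'}/2$ for all $r_0\le r'\le r$. Put $a_r=\mathbb E[D_r\mathbf 1_{\mathcal G_{r-1}}]$. By (9) and (10),
$$a_{r_0}\le2k/\ell,\qquad a_{r+1}\le a_r/32+16^{-r}ke^{-\ell}.$$
Induction gives $a_r\le\zeta k16^{-r}$, where $\zeta=\max\{2\cdot16^{r_0}/\ell,\,32e^{-\ell}\}\to0$. By Markov's inequality, the probability that some $\mathcal G_r$ fails is at most
$$o(1)+\sum_r\frac{2\zeta}{\Delta}4^{-r}=o(1).$$

*Part (a).* Take $\Lambda=\log^4k$ and $r_1=\lceil\log_{16}k\rceil$. Then $a_{r_1+1}\le\zeta\to0$, so the final estimate is exact with probability $1-o(1)$. The number of rows in Phase 2 is
$$O\Big(k\sum_{r=r_0}^{r_1}(\ell+r)\big(2^{-r}+\log^{-2}k\big)\Big)=O(2^{-r_0}k\ell)+o(k\ell).$$
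The implied constant does not depend on $r_0$. Since $R<R_1$, a large enough $r_0$ makes the total at most $k\ell/R$.

*Part (b).* Take $\Lambda=\min\{\max(P,1),\,k,\,\log^2n\}$. Let $r_1$ be the least integer that is at least $r_0$ and satisfies $4^{r_1}\ge\Lambda$. In the last round only, use $\theta_{r_1}=n^{-2}$.

Since $\mathcal L=[n]$, on $\mathcal G_{r_1}$ the last round errs with probability at most $1/n$. It uses
$$O(k\log n/\sqrt\Lambda)=O(\sigma\sqrt k\log n+\sqrt k\log n+k)=O(\sigma\sqrt k\log n)+o(k\ell)$$
rows. The earlier rounds use $O(2^{-r_0}k\ell)+o(k\ell)$ rows, as before.

*Power.* At every level, $\mathbb E\|\mathbf z\|_2^2\le2k$. The channel input therefore has second moment $O(1)$ in a row of Algorithm 1, and $O(\lambda)$ in a row of Algorithm 2. Let $\Sigma$ be the sum of these second moments over all rows.

Pad the matrix with zero rows up to the size allowed in the theorem, and permute the rows uniformly at random. Then (2) holds provided $\Sigma\le mP$. In part (a), $P\ge\log^4k$, and
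$$\Sigma=O\big(k(\ell+\log k)\log^3k\big)=o(k\ell P).$$
In part (b), a geometric sum gives $\Sigma=O(k\sqrt\Lambda\log n)$. Since $\sqrt\Lambda\le1+\sqrt k/\sigma$, we get $\Sigma/P=O((\sigma\sqrt k+\sigma^2)\log n)$. So (2) holds in both cases if $K$ is large enough.

*Time.* Each call reads its outputs, the columns of its candidates, and $O(k)$ further columns. These sets of columns are chosen independently of the block being read. A column has $O(\log Q)$ nonzero entries on average in Algorithm 1, and $O(\sqrt\lambda\log(1/\theta))$ in Algorithm 2.

Phase 1 thus takes time $O(kQ\ell)$, which is both $k\,\mathrm{polylog}\,n$ and $O(n)$. In part (a), Phase 2 makes $O(T\log k)$ calls with $O(kQ)$ candidates each, for a total of $k\,\mathrm{polylog}\,n$. In part (b), it takes time $O(n\sqrt\Lambda\log n)=O(n\log^2n)$. ∎

For the lower bound, write $d_{\mathrm K}(X,U)=\sup_t|\mathbb P(X\le t)-\mathbb P(U\le t)|$. The next lemma is proved in Appendix A.2.

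**Lemma 9.** *There is an absolute constant $C$ with the following property. Let $\mathbf a\in\mathbb R^n$, and let $\mathbf x$ be a uniformly random binary vector of weight $k$. Then some shifted compound Poisson $U$ satisfies*
$$d_{\mathrm K}(\mathbf a^T\mathbf x,U)\le C\big(k/n+k^{-1/2}\big)^{1/4}.$$

**Proof of Theorem 4.** We first show that mutual information is uniformly continuous in the input law with respect to $d_{\mathrm K}$. With $\Phi(q)=\int q\log q\,d\mu$,
$$I(U;Y)=\mathbb E\Phi(q_U)-\Phi(\mathbb Eq_U).$$
We have $\int_0^b(1+\log t)^2dt=b(1+\log^2b)\le(1+b)^2$. Cauchy–Schwarz therefore gives $|a\log a-b\log b|\le|a-b|^{1/2}(1+a+b)$ for $a,b\ge0$. A second application gives
$$|\Phi(q)-\Phi(q')|\le\|q-q'\|_1^{1/2}\,\|1+q+q'\|_2.$$
Hence $\Phi$ is uniformly $L^1$-continuous on $L^2$-bounded sets of densities. The mixtures of the $q_u$ form such a set.

By regularity and compactness of $[-\infty,\infty]$, both $u\mapsto q_u$ and $u\mapsto\Phi(q_u)$ are uniform limits of functions that are constant on each of finitely many intervals, with single points allowed. Two laws at distance $d_{\mathrm K}$ give each interval probabilities that differ by at most $2d_{\mathrm K}$. So $\mathbb E\Phi(q_U)$ and $\mathbb Eq_U\in L^1(\mu)$ are uniformly continuous in the law of $U$, and hence so is $I(U;Y)$.

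Apply Lemma 9 to each realization of $\mathbf A_i/\sigma$. It gives $I(\mathbf x;y_i\mid\mathbf A)\le\mathsf C(W)+o(1)$, uniformly over rows and designs. The outputs are conditionally independent given $(\mathbf A,\mathbf x)$. By Fano's inequality,
$$(1-\delta)\log\binom nk-\log2\le I(\mathbf x;\mathbf y\mid\mathbf A)\le\sum_iI(\mathbf x;y_i\mid\mathbf A)\le m\big(\mathsf C(W)+o(1)\big).$$
The theorem follows from $\log\binom nk\ge k\ell$. ∎

## 4 Conclusion and open problems

For regular channels with $\sigma\le\sqrt k/\log^2k$, the compound Poisson capacity determines the sample complexity of exact recovery. Every smaller rate is attained with decoding time $k\,\mathrm{polylog}\,n$.

Several cases remain outside our results. We do not determine the sharp constant when $\sigma^2$ is of order $k$, where the power constraint is active, or when $k$ is proportional to $n$. When $\mathsf C(W)=\infty$, we show that $o(k\log(n/k))$ measurements suffice but do not identify the exact order. The exponent $K$ in the running time grows as $R$ approaches $\mathsf C(W)$, and it would be useful to make it absolute. Finally, one may ask which rates are possible when $W$ is only partly known.

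## References

[AAS17] C. Aksoylar, G. Atia and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inf. Theory*, 2017.

[BDM19] J. Barbier, M. Dia and N. Macris. Universal sparse superposition codes with spatial coupling and GAMP decoding. *IEEE Trans. Inf. Theory*, 2019.

[CGHL21] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Optimal group testing. *Combin. Probab. Comput.*, 2021.

[CHK+26] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden and O. Scheftelowitsch. Algorithms for threshold group testing. arXiv:2606.27127.

[CN20] M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. *FOCS*, 2020.

[GLPS12] A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.*, 2012.

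[GZ17] D. Gamarnik and I. Zadik. High dimensional regression with binary coefficients. Estimating squared error and a phase transition. *COLT*, 2017.

[Háj60] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

[HM22] M. Hahn-Klimroth and N. Müller. Near optimal efficient decoding from pooled data. *COLT*, 2022.

[JB14] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

[Kol56] A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.*, 1956.

[LeC65] L. Le Cam. On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, Springer, 1965.

[LXH24] Y. Liu, Y. Xu and T. Hou. The error probability of spatially coupled sparse regression codes over memoryless channels. arXiv:2409.05745.

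[MM25] N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

[MS25] A. Mazumdar and N. Sangwan. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.

[Pet75] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[PS20] E. Price and J. Scarlett. A fast binary splitting approach to non-adaptive group testing. *RANDOM*, 2020.

[PVY17] Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.

[RXZ19] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[SC17] J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory*, 2017.

[SC18] J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. *IEEE J. Sel. Topics Signal Process.*, 2018.

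[Tak24] K. Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

## Appendix A: Proofs

### A.1 Missing proofs from Section 2.1

**Proof of Corollary 2.** The outputs are binary, so $\mathsf C(W)\le\log2$. Take $U=t(2J-1)$ with $J\sim\mathrm{Poi}(\log2)$. Then $U=-t$ with probability $1/2$, and $U\ge t$ otherwise.

For the probit, logistic and sign channels, $W(1\mid u)$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Hence $I(U;Y)\to\log2$ as $t\to\infty$, and $\mathsf C(W)=\log2$.

The condition $\sigma\log n=o(\sqrt k\,\ell)$ implies $(\sigma\sqrt k+\sigma^2)\log n=o(k\ell)$. Apply Theorem 1 with $R=\log2/(1+\epsilon/2)$. For noiseless signs, take $\sigma=1$ in (1). ∎

**Proof of Corollary 3.** Here $W(\cdot\mid u)=\mathcal N(u,1)$. Take $U=tJ$ with $J$ Poisson. As $t\to\infty$, $I(U;Y)\to H(J)$, and $H(J)$ is unbounded as the mean of $J$ grows. So $\mathsf C(W)=\infty$. Apply Theorem 1 with $R=2/\epsilon$. If $\sigma^2=o(k)$, the additive term in part (b) is $o(k\log n)$. ∎

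### A.2 Missing proofs from Section 3

**Proof of Lemma 6.** *Reduction to a finite model.* Choose a shifted compound Poisson $U$ with $I(U;Y)>R_1$. Mutual information is the supremum of its values over finite quantizations of $Y$, so some finite quantizer keeps it above $R_1$. Replace the quantized symbol by a uniform one with a small probability. The information stays above $R_1$, and the resulting channel $W'$ has transition probabilities bounded away from zero.

The information now equals $H(\mathbb EW'(\cdot\mid U))-\mathbb EH(W'(\cdot\mid U))$. This is a continuous function of finitely many expectations $\mathbb E\psi(U)$, with each $\psi$ bounded and measurable.

Replace the jump law by the empirical law of $p$ independent samples $d_1,\dots,d_p$ from it. The conditional expectation of $\psi(U)$ given $J=j$ becomes
$$p^{-j}\sum_{a_1,\dots,a_j}\psi(u_*+d_{a_1}+\dots+d_{a_j}).$$
As an estimate of its original value, this average has bias and variance $O(j^2/p)$, since only tuples with repeated or shared indices contribute to either. By dominated convergence over $j$, all the expectations converge in probability as $p\to\infty$.

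Some realization $\mathbf d$ therefore keeps the information above $R_1$. The input is now $u_*+\mathbf d^T\Pi_1$, where $\Pi_1\sim\mathrm{Poi}(\rho)$ has positive rates, and $I(\Pi_1;Y)>R_1$.

*An integral formula.* Define
$$f_s(y\mid\nu)=\mathbb EV(y\mid\nu+\Pi_1-\Pi_s),$$
$$G(s)=\sum_a\rho_a\,\mathbb E\,D_{\mathrm{KL}}\big(f_s(\cdot\mid\Pi_s+\mathbf e_a)\,\big\|\,f_s(\cdot\mid\Pi_s)\big).$$
The generator $\mathcal H\psi(\nu)=\sum_a\rho_a(\psi(\nu+\mathbf e_a)-\psi(\nu))$ is a bounded operator on bounded functions, and $\partial_sf_s=-\mathcal Hf_s$. Since $f_s$ is bounded away from zero, $G$ is continuous and we may differentiate:
$$\frac d{ds}\,\mathbb E\sum_y(f_s\log f_s)(y\mid\Pi_s)=\mathbb E\sum_y\big[\mathcal H(f_s\log f_s)-(1+\log f_s)\mathcal Hf_s\big](y\mid\Pi_s)=G(s).$$
The last equality uses $\sum_y\mathcal Hf_s=0$. The differentiated quantity is $-H(Y\mid\Pi_s)$. Therefore
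$$\int_0^1G(s)\,ds=I(\Pi_1;Y)>R_1.\tag{11}$$

*Positivity.* Joint convexity of relative entropy gives $G(s)\ge G(0)$. Also,
$$f_0(y\mid\mathbf e_a)-f_0(y\mid\mathbf 0)=\frac{\partial}{\partial\rho_a}\mathbb P_\rho(Y=y).$$
Suppose $G(0)=0$ throughout an open ball of rate vectors. Then $\mathbb P_\rho(Y=y)$ equals a constant $p_y$ on that ball, so
$$\sum_\nu(V(y\mid\nu)-p_y)\prod_a\frac{\rho_a^{\nu_a}}{\nu_a!}=0$$
there. Every coefficient must vanish, which contradicts $I(\Pi_1;Y)>0$. The information is continuous in $\rho$, so a small perturbation of $\rho$ makes $G(0)>0$ while preserving (11).

*The tables.* By (11), we can choose $B$ with $B^{-1}\sum_bG(s_b)>R_1$. For a cutoff $M$, set
$$w_{b,a}(y,\nu)=\mathbf 1\{|\nu|\le M\}\log\frac{f_{s_b}(y\mid\nu+\mathbf e_a)}{f_{s_b}(y\mid\nu)}.$$
Conditioning on $\Pi_{s_b}$ gives (5). It also shows that $G_b\to G(s_b)>0$ as $M\to\infty$. A large $M$ completes the proof. ∎

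**Proof of Lemma 9.** We use Le Cam's concentration inequality ([LeC65]; see [Pet75, Chapter III]). It states that there is an absolute constant $C_0$ such that, if $U$ is compound Poisson with Lévy measure $\chi$ and $h>0$, then
$$\sup_t\mathbb P(t\le U\le t+h)\le C_0\Big(\int\min\{1,u^2/h^2\}\,\chi(du)\Big)^{-1/2}.\tag{12}$$
Put $\epsilon=4k/n+2/\sqrt k$. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the lemma is trivial.

*A coupling.* Draw an infinite i.i.d. uniform sequence from $[n]$, and let $\mathcal S$ be its first $k$ distinct values. Independently, let $J\sim\mathrm{Poi}(k)$. Let $N_j$ count the occurrences of $j$ among the first $J$ terms. The $N_j$ are independent $\mathrm{Poi}(k/n)$ variables.

One of the sets $\mathcal S$ and $\mathcal T=\{j:N_j\ge1\}$ contains the other. Using $(N_j-1)_+^2\le N_j(N_j-1)$, we obtain
$$\mathbb E\|\mathbf N-\mathbf 1_{\mathcal T}\|_2^2\le\frac{k^2}n,\qquad \mathbb E\|\mathbf 1_{\mathcal T}-\mathbf x\|_2^2=\mathbb E\big||\mathcal T|-k\big|\le\sqrt k+\frac{k^2}n.$$
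The integer vector $\mathbf D=\mathbf N-\mathbf x$ is exchangeable, so $\mathbb ED_1^2\le\epsilon k/n$.

*Trimming.* Let $q=\lceil\epsilon^{-1/2}n/k\rceil$. Since $\epsilon^{-1/2}\le k^{1/4}$, we have $2q<n$. Remove the indices of the $q$ largest and the $q$ smallest entries of $\mathbf a$, and call the remaining set $\mathcal M$.

Subtracting a constant from every $a_j$ only shifts $\mathbf a^T\mathbf x$, so assume $\sum_{j\in\mathcal M}a_j=0$. Put
$$U=\mathbf a^T\mathbf N,\qquad s^2=\frac kn\sum_{j\in\mathcal M}a_j^2,\qquad h=\epsilon^{1/4}s.$$
The probability that $D_j\ne0$ for some $j\notin\mathcal M$ is at most $2q\epsilon k/n\le4\sqrt\epsilon$. By exchangeability,
$$\mathbb E\Big(\sum_{j\in\mathcal M}a_jD_j\Big)^2=(\mathbb ED_1^2-\mathbb ED_1D_2)\sum_{j\in\mathcal M}a_j^2\le2\epsilon s^2.$$
Hence $\mathbb P(|U-\mathbf a^T\mathbf x|>h)\le6\sqrt\epsilon$. If $s=0$, this proves the lemma.

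*Anticoncentration.* Suppose $s>0$. For our $U$, the integral in (12) is $\frac kn\sum_j\min\{1,a_j^2/h^2\}$. If $|a_j|\le h$ throughout $\mathcal M$, this is at least $s^2/h^2=\epsilon^{-1/2}$. Otherwise, all $q$ largest entries or all $q$ smallest entries exceed $h$ in absolute value, and the integral is at least $qk/n\ge\epsilon^{-1/2}$. In both cases,
$$d_{\mathrm K}(\mathbf a^T\mathbf x,U)\le6\sqrt\epsilon+\sup_t\mathbb P(t\le U\le t+h)\le6\sqrt\epsilon+C_0\epsilon^{1/4}.\qquad∎$$

## Appendix B: Comparison with [MS25]

Suppose model (1) satisfies the hypothesis of [MS25, Theorem 1] with parameter $L>0$. We show that $\mathsf C(W)\ge kL^2/2$.

A Gaussian law is a total variation limit of compound Poisson laws with many small Gaussian jumps. After any finite quantization of the output, mutual information is continuous under such limits. Hence $\mathsf C(W)\ge I(X;y)$ for $X\sim\mathcal N(0,k)$ and $y\sim W(\cdot\mid X/\sigma)$.

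Let $\varrho$ be the correlation between $X$ and $y$. Stein's lemma and $\operatorname{Var}y\le\|y\|_{\psi_2}^2$ give
$$\varrho^2=\frac{k(\mathbb Eg'(X))^2}{\operatorname{Var}y}\ge kL^2.$$
The Gaussian maximum entropy bound gives $I(X;y)\ge-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. Therefore
$$\frac{k\log(n/k)}{\mathsf C(W)}\le\frac{2\log(n/k)}{L^2}.$$

Thus Theorem 1(a) replaces $O(L^{-2}\log n)$ by at most $(2+\epsilon)L^{-2}\log(n/k)$, for any fixed $\epsilon>0$. It can be smaller by an unbounded factor, as for the linear channel, and it remains finite for nonconstant even links, where $L=0$. For the three examples of [MS25], Theorem 1(b) is $O((k+\sigma^2)\log n)$ at every noise level, so its order is never worse in the regime $k\to\infty$, $k=o(n)$.
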